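# Too much capacity, or just enough? Distribution-free risk bounds for predictors that interpolate noisy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function class that can fit noisy labels exactly must have large capacity. For this reason, capacity bounds are often thought unable to explain why some interpolating predictors are nearly optimal. To our knowledge, the existing bounds of this kind that reach the Bayes risk all assume Gaussian inputs.

We show that no assumption on the inputs is needed. For every distribution and every class of binary classifiers, the Bayes risk can be *subtracted* from the textbook Rademacher bound for interpolating classifiers. The excess risk is therefore at most twice the amount by which the Rademacher complexity exceeds the Bayes risk, up to $O(n^{-1/2})$. This bound is asymptotically attained under every distribution with nonatomic inputs, and it has an equally exact counterpart for regression. For kernel machines, we prove norm and margin bounds that reach the Bayes risk under arbitrary label noise.

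As an application, we prove consistency of nearly norm-minimizing deep ReLU interpolants for nearly orthogonal inputs with arbitrarily dependent coordinates.

## 1 Introduction

The classical way to guarantee that a learned predictor is accurate is to bound the capacity of the class it comes from. For a class $\mathcal F$ of $\{0,1\}$-valued classifiers, the standard result [3] says that with high probability every $f\in\mathcal F$ satisfies
$$R(f)\le \widehat R(f)+2\,\mathrm{Rad}_n(\mathcal F)+O(n^{-1/2}).\tag{1}$$
Here $R$ and $\widehat R$ are the test and training errors, and $\mathrm{Rad}_n$ is the Rademacher complexity. Nothing is assumed about the distribution or the algorithm.

Many successful methods, however, fit noisy labels exactly [6, 22]. Belkin, Hsu and Mitra [5] proved that this is compatible with statistical optimality by analyzing particular local rules. They also identified the difficulty for capacity bounds. When the training error is zero, the capacity term alone must match the test error, which is close to the Bayes risk $R^*$. They left open whether any capacity bound can do this.

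Inequality (1) cannot. As we shall see, a class that interpolates has $\mathrm{Rad}_n(\mathcal F)\ge R^*-o(1)$. So (1) never certifies an asymptotic risk below $2R^*$, which the nearest neighbor rule already guarantees [8].

This paper answers the question affirmatively, with the same capacity measure and in the same generality as (1). With high probability, every interpolating $f\in\mathcal F$ satisfies
$$R(f)-R^*\le 2\big(\mathrm{Rad}_n(\mathcal F)-R^*\big)+O(n^{-1/2}).\tag{2}$$
The capacity needed to store the noise contributes nothing to the excess risk. Only the surplus does.

**Related work.** Four lines of research bear on the question.

*Distribution-free bounds.* Margin bounds [20, 3] and optimistic rates [21] lose a constant or logarithmic factor on the whole risk. They cannot show that an interpolant is consistent when the Bayes risk is positive. Bounds of the order of the noise level [7] have the same limitation.

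*Gaussian inputs.* This is the closest earlier work. Zhou, Sutherland and Srebro [25] observed that a norm bound with leading constant exactly one would explain consistency, and proposed such a bound. Koehler, Zhou, Sutherland and Srebro [13] proved it for linear predictors with Gaussian inputs, and [24, 23] extended it to other losses and models. These proofs use the Gaussian minimax theorem. The bound itself can fail for other inputs ([23], and Remark 4.3 below).

*Direct analyses.* Minimum-norm interpolants have been analyzed under structural assumptions on the inputs [2, 14]. Recently, Barzilai and Shamir [4] treated linear regression with general norms when the inputs have independent sub-Gaussian coordinates. Glasgow, Wei, Wootters and Ma [9] showed in two specific models that a nearly maximal margin implies generalization while a merely large margin does not. Our theorems have the same extremal character.

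*Impossibility results.* Two-sided uniform convergence can be vacuous for accurate predictors [18]. Excess risk bounds that depend only on the fitted model and the sample size must sometimes be loose [1]. Our bounds are one-sided and involve the Bayes risk, so neither obstruction applies.

**What we do.** Section 3 treats arbitrary function classes. We prove (2), which also holds for regression under absolute loss, and an analogous bound in terms of Gaussian complexity when the noise is Gaussian. We then show that both bounds are exact.

Section 4 treats kernel machines with arbitrary inputs and arbitrary noise of average variance $\sigma^2$. If $k(x,x)\le1$, every interpolating estimator is within $7(\mathbb E\|\hat f\|^2/n-\sigma^2)^{1/2}$ of the regression function in expected $L^1$ distance. This is a distribution-free form of the bound of [25, 13]. We also prove a margin bound that reaches the Bayes risk.

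Section 5 applies the general theorem to deep networks, and Section 6 discusses its scope. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Statistical model and notation

The training examples $(X_i,Y_i)_{i\le n}$ and the test example $(X,Y)$ are iid in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space and $\mathbb EY^2<\infty$. Let $\mu$ be the law of $X$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. Put
$$\eta(x)=\mathbb E[Y\mid X=x],\qquad \varepsilon=Y-\eta(X),\qquad \sigma^2=\mathbb E\varepsilon^2 .$$
The noise $\varepsilon$ may depend on $X$ unless stated otherwise. We write $t_+=\max(t,0)$ and
$$R(f)=\mathbb E|Y-f(X)|,\qquad \widehat R(f)=\frac1n\sum_i|Y_i-f(X_i)|,\qquad \widehat R_{\rm sq}(f)=\frac1n\sum_i(Y_i-f(X_i))^2 .$$
The risk $R$ is minimized by a conditional median $f^*$, and $R^*=R(f^*)$. When $Y$ and $f$ take values in $\{0,1\}$, $R(f)$ is the probability of misclassification, and we take $f^*$ to be a Bayes classifier.

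A function *interpolates* if $f(X_i)=Y_i$ for all $i$. An *estimator* $\hat f$ is any measurable choice of a function based on the training data. The choice may use knowledge of the distribution, so a bound for all estimators also covers adversarial choices.

### 2.2 Capacity measures

A *multiplier* is a random variable $\xi$, jointly distributed with $(X,Y)$, such that $\mathbb E[\xi\mid X]=0$. For iid copies $(X_i,Y_i,\xi_i)$, define
$$C_n(\mathcal F;\xi)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_if(X_i).$$
If $\xi$ is a uniform sign independent of $X$, this is $\mathrm{Rad}_n(\mathcal F)$. If $\xi$ is standard normal and independent of $X$, it is the Gaussian complexity $G_n(\mathcal F)$. In both cases $\xi$ may still depend on $Y$, and we will use this freedom.

For measurability, we assume that $\mathcal F$ has a countable subclass such that every member of $\mathcal F$ is a pointwise limit of a sequence from it.

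## 3 Interpolation in an arbitrary function class

### 3.1 A bound without symmetrization

The factor $2$ in (1) arises when random signs are introduced by symmetrization. We instead build the multipliers from the label noise. For a multiplier $\xi$, consider the one-sided loss
$$\ell_f(x,y,\xi)=\big(\xi\,(y-f(x))\big)_+ .$$
It vanishes on the training set whenever $f$ interpolates.

**Theorem 3.1.** *Let $\xi$ be a multiplier such that $\xi Y$ and all $\xi f(X)$, $f\in\mathcal F$, are integrable. With $\gamma=1/(2\sqrt n)$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big[(1-\gamma)\,\mathbb E\ell_f-\frac1n\sum_{i=1}^n\ell_f(X_i,Y_i,\xi_i)\Big]\le(1+\gamma)\,C_n(\mathcal F;\xi).$$

The proof combines two facts. A sample of Poisson size has independent counts in disjoint sets. Also, the contraction principle holds for non-symmetric variables, such as centered counts, provided the contraction is monotone.

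### 3.2 Classification risk and absolute error

Take $\xi$ to be the sign of $Y-f^*(X)$, with ties broken at random so that $\xi$ is a fair sign given $X$. Then $C_n$ is the Rademacher complexity and $\mathbb E\ell_f=(R(f)+R^*)/2$. This gives our main result.

**Theorem 3.2.** *Suppose $Y$ and all functions in $\mathcal F$ take values in $[0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)+R^*\le 2\widehat R(f)+2\,\mathrm{Rad}_n(\mathcal F)+\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt n}.$$

Since $R(f)\ge R^*$, a class that interpolates with probability bounded away from zero must have $\mathrm{Rad}_n(\mathcal F)\ge R^*-O(n^{-1/2})$. If a sequence of classes meets this lower bound asymptotically, then *all* of its interpolants have risk tending to $R^*$.

### 3.3 Regression with Gaussian noise

For classes defined by Euclidean norms, the natural multiplier is the noise itself. With $g$ standard normal, define
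$$\psi(c)=\mathbb E\big(g(c-g)\big)_+=\frac1{\sqrt{2\pi}}\int_0^{|c|}\big(1-e^{-t^2/2}\big)\,dt .$$
This function is even and convex. It is of order $|c|^3$ near zero and of order $|c|$ at infinity.

**Theorem 3.3.** *Suppose $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. Let $\mu$ and $\mathcal F\subset L^1(\mu)$ be arbitrary. Every estimator $\hat f$ with values in $\mathcal F$ satisfies*
$$1+\mathbb E\,\psi\Big(\frac{\hat f(X)-\eta(X)}\sigma\Big)\le\Big(1+\frac2{\sqrt n}\Big)\frac{G_n(\mathcal F)+\big(\mathbb E\widehat R_{\rm sq}(\hat f)\big)^{1/2}}{\sigma}.$$

In particular, suppose $\hat f$ interpolates and $G_n(\mathcal F)\le(1+\Delta)\sigma$ with $0\le\Delta\le1$. Jensen's inequality then gives
$$\mathbb E\|\hat f-\eta\|_1\le C\sigma\,(\Delta+n^{-1/2})^{1/3}$$
for an absolute constant $C$. The class need not be convex or bounded, and it need not contain $\eta$.

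### 3.4 The bounds are exact

**Theorem 3.4.** *Assume that $\mu$ has no atoms, and consider either of two settings:*

*(a) $Y\in\{0,1\}$ and $f_0$ is any binary classifier;*

*(b) the noise is as in Theorem 3.3, and $f_0-\eta$ is measurable with finitely many values.*

*There are classes $\mathcal F_n$ that, with probability tending to one, contain an interpolant $\hat f_n$, such that $\|\hat f_n-f_0\|_1\to0$ in probability. In (a), the classes are binary and*
$$\limsup_n\,2\,\mathrm{Rad}_n(\mathcal F_n)\le R(f_0)+R^*.$$
*In (b),*
$$\limsup_n\,G_n(\mathcal F_n)/\sigma\le1+\mathbb E\,\psi\big((f_0(X)-\eta(X))/\sigma\big).$$

Thus (2) is asymptotically attained for every such distribution and at every possible level of risk. The function $\psi$ in Theorem 3.3, and with it the exponent $1/3$, cannot be improved.

## 4 Interpolating kernel machines

For a general class, using the noise as the multiplier can be uninformative when the labels are binary. Indeed, any class of $[0,1]$-valued functions then has $C_n(\mathcal F;\varepsilon)\le\mathbb E\varepsilon_+=\sigma^2$, however badly its interpolants predict. Hilbert space geometry removes this limitation and also improves the exponent.

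### 4.1 Regression error

Let $k$ be a measurable kernel with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. Let $V_m(x)$ be the squared distance from $k(x,\cdot)$ to the span of $k(X_1,\cdot),\dots,k(X_m,\cdot)$. In particular, $V_0(x)=k(x,x)$.

**Theorem 4.1.** *Let $0\le m\le n-2$, and let $\kappa>0$ satisfy $\mathbb EV_m(X)\le\kappa$ and $\mathbb E[\varepsilon^2V_m(X)]\le\kappa\sigma^2$. Let $\hat f\in\mathcal H$ be any estimator that interpolates almost surely. Then*
$$\Delta:=\frac{\kappa\,\mathbb E\|\hat f\|^2}{n-m}-\sigma^2\ge0\qquad\text{and}\qquad \mathbb E\|\hat f-\eta\|_1\le7\sqrt\Delta .$$

For a bounded kernel, one may always take $m=0$ and $\kappa=\sup_xk(x,x)$. If the conditional noise variance is constant, one may take $\kappa=\mathbb Ek(X,X)$, as in the bound proposed in [25]. Choosing $m>0$ discounts directions that a few examples already determine, in the spirit of the covariance splitting of [2, 13].

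For $Y\in\{0,1\}$, the usual plug-in inequality shows that thresholding $\hat f$ at $1/2$ gives expected excess classification risk at most $14\sqrt\Delta$. The mean squared error can be bounded as well.

**Corollary 4.2.** *In Theorem 4.1, suppose also that $m=0$, $k(x,x)\le\kappa$, $\mathcal H$ is separable and $Y\in[0,1]$. Let $\bar f$ be $\hat f$ clipped to $[0,1]$. For an absolute constant $C$,*
$$\mathbb E\|\bar f-\eta\|_2^2\le C\Delta\ln n+1/n .$$

Unlike in [21], the logarithm multiplies only the surplus $\Delta$.

*Remark 4.3.* Theorem 4.1 is sharp up to its constant. Take $k(x,x')=\mathbf 1\{x=x'\}$, $X$ uniform on $[0,1]$, and $\eta\equiv c$. The minimum-norm interpolant has error $|c|$ and $\Delta=c^2$.

The logarithm in Corollary 4.2 is also necessary. Keep this kernel, let $X$ be uniform on $M$ points, and let $Y=0$. The indicator of the unseen points interpolates, and its mean squared error is $(1-1/M)^n=(n/M)\Delta$. For $M=\lceil2n/\ln n\rceil$, this is of order $n^{-1/2}$ and is asymptotic to $\frac12\Delta\ln n$.

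### 4.2 Margins

Margin theory concerns functions with $Y_if(X_i)\ge1$ for labels $Y_i=\pm1$. It bounds their error in terms of $\|f\|^2/n$, which does not tend to zero under label noise. The same quantity can nevertheless certify Bayes optimality.

**Theorem 4.4.** *Let $Y\in\{-1,1\}$ and $k(x,x)\le1$. Let $\hat f\in\mathcal H$ be any estimator with $Y_i\hat f(X_i)\ge1$ for all $i$, almost surely, and let $\bar f$ be $\hat f$ clipped to $[-1,1]$. Then $\Delta:=\mathbb E\|\hat f\|^2/n-\sigma^2\ge0$, and*
$$\mathbb E\|\bar f-\eta\|_1\le10\,\Delta^{1/4}+4n^{-1/2}.$$
*The expected excess classification risk of $\operatorname{sign}\hat f$ satisfies the same bound.*

Here $\sigma^2=\mathbb E[1-\eta(X)^2]$, which is twice the asymptotic error of the nearest neighbor rule.

### 4.3 Nonzero training error

**Corollary 4.5.** *Theorem 4.1 with $m=0$ and Theorem 4.4 hold for an arbitrary estimator $\hat f\in\mathcal H$, with*
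$$\Delta=\Big(\sqrt{\mathbb E\widehat L}+\sqrt{\kappa\,\mathbb E\|\hat f\|^2/n}\Big)^2-\sigma^2 .$$
*In the first case, $\widehat L=\widehat R_{\rm sq}(\hat f)$. In the second, $\kappa=1$ and $\widehat L=\frac1n\sum_i(1-Y_i\hat f(X_i))_+^2$.*

This form also handles rare samples on which interpolation is impossible or very costly, since one may replace $\hat f$ by zero on those samples.

## 5 Interpolating deep networks

We now give a nonlinear class that meets the capacity lower bound. Fix a depth $L\ge2$. For a function represented by a ReLU network $x\mapsto W_L(\cdots(W_1x)_+\cdots)_+$, let $\|f\|_{\rm net}$ be the infimum of $\prod_l\|W_l\|_F$ over all its representations, with unrestricted widths. Minimizing $\|f\|_{\rm net}$ amounts to minimizing the sum of squared weights.

**Theorem 5.1.** *Let the noise be as in Theorem 3.3, with $\sigma$ fixed. For each $n$, let $X$ lie in the unit ball of a Euclidean space, and assume the following.*

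1. *The smallest eigenvalue of the Gram matrix $(\langle X_i,X_j\rangle)_{i,j\le n}$ tends to $1$ in probability.*
2. *The first coordinate of $X$ is a constant $\beta_n>0$, with $n\beta_n^2/\ln n\to\infty$.*
3. *$\|\eta\|_{\rm net}=o(\sqrt n)$.*

*Then interpolating networks exist with probability tending to one. If $\hat f$ is an interpolating network whose norm is within a factor $1+o(1)$ of the least possible, then $\|\hat f-\eta\|_1\to0$ in probability.*

For example, let $X=(\beta_n,\beta_nZ,(1-2\beta_n^2)^{1/2}U)$, where $\|Z\|\le1$ and $\beta_n\to0$ slowly. Let $\eta$ be a fixed network applied to $(1,Z)$. It suffices that $U$ is a unit vector with $n^2\,\mathbb E\langle U,U'\rangle^2\to0$ for an independent copy $U'$. When $U$ is independent of $Z$, this resembles the junk-feature model of [25]. Here $U$ may even be a deterministic function of $Z$.

## 6 Discussion and connections

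Belkin, Hsu and Mitra [5] describe a consistent interpolating classifier as agreeing with the Bayes rule except on small basins around mislabeled points. Theorem 3.2 shows that capacity alone can force the disagreement region to be small. A class with barely enough capacity to store the noise contains no interpolant that departs substantially from the Bayes risk. The extremal classes in Theorem 3.4 are built from such basins.

The results have limits. The bounds involve $R^*$ or $\sigma^2$, so they cannot be evaluated from the training set alone. They give sufficient conditions for consistency, and we do not claim that networks trained in practice satisfy them. Where low-norm interpolation is inconsistent, as for Sobolev spaces in fixed dimension [11, 12], one should not expect the surplus to vanish. Finally, we do not know whether the exponent $1/4$ in Theorem 4.4 can be raised to $1/2$.

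## References

[1] P. Bartlett and P. Long. Failures of model-dependent generalization bounds for least-norm interpolation. *JMLR*, 2021.

[2] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[3] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[4] D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

[5] M. Belkin, D. Hsu and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*, 2018.

[6] M. Belkin, S. Ma and S. Mandal. To understand deep learning we need to understand kernel learning. *ICML*, 2018.

[7] G. Chinot, M. Löffler and S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Annals of Statistics*, 2022.

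[8] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.

[9] M. Glasgow, C. Wei, M. Wootters and T. Ma. Max-margin works while large margin fails: generalization without uniform convergence. *ICLR*, 2023.

[10] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[11] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[12] K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

[13] F. Koehler, L. Zhou, D. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

[14] G. Kur and P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956, 2026.

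[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] T. Liang and B. Recht. Interpolating classifiers make few mistakes. arXiv:2101.11815, 2021.

[17] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

[18] V. Nagarajan and Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.

[19] A. Rudi, G. Canas and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013.

[20] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.

[21] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[22] C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

[23] L. Zhou, Z. Dai, F. Koehler and N. Srebro. Uniform convergence with square-root Lipschitz loss. *NeurIPS*, 2023.

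[24] L. Zhou, F. Koehler, P. Sur, D. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *NeurIPS*, 2022.

[25] L. Zhou, D. Sutherland and N. Srebro. On uniform convergence and low-norm interpolation learning. *NeurIPS*, 2020.

## A Proofs

### A.1 Contraction inequalities

We use two published forms of the contraction principle. Let $s_i$ be independent uniform signs, let $\phi_i$ be 1-Lipschitz, and let $A$ and $t_i$ be real functions of an index $w$. Then [17]
$$\mathbb E\sup_w\Big[A(w)+\sum_is_i\phi_i(t_i(w))\Big]\le\mathbb E\sup_w\Big[A(w)+\sum_is_it_i(w)\Big].\tag{3}$$
If also $\phi_i(0)=0$, the $t_i$ are bounded, and $\Phi$ is convex and nondecreasing, then [15, proof of Theorem 4.12]
$$\mathbb E\,\Phi\Big(\sup_w\sum_is_i\phi_i(t_i(w))\Big)\le\mathbb E\,\Phi\Big(\sup_w\sum_is_it_i(w)\Big).\tag{4}$$

The next lemma follows the coordinate-by-coordinate scheme of those proofs, with monotonicity replacing symmetry.

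**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_M$ be independent with mean zero, let $\phi$ be nondecreasing and 1-Lipschitz, and let $w$ range over a finite set. Then*
$$\mathbb E\max_w\sum_j\zeta_j\phi(t_j(w))\le\mathbb E\max_w\sum_j\zeta_jt_j(w).$$

*Proof.* Remove $\phi$ from one coordinate at a time, conditioning on the others. It suffices to show, for any functions $A,t$ and any mean-zero $\zeta$, that
$$\mathbb E\max_w[A(w)+\zeta\phi(t(w))]\le\mathbb E\max_w[A(w)+\zeta t(w)].$$
Let $w_0$ maximize $A$, and put $t_0=t(w_0)$. The number $\phi(t(w))-\phi(t_0)$ lies between $0$ and $t(w)-t_0$. Hence, for every $w$,
$$\begin{aligned}A(w)+\zeta\,\big(\phi(t(w))-\phi(t_0)\big)&\le\max\big\{A(w_0),\,A(w)+\zeta\,(t(w)-t_0)\big\}\\&\le\max_{w'}\big[A(w')+\zeta\,(t(w')-t_0)\big].\end{aligned}$$
Maximize over $w$ and take expectations. The terms $\zeta\phi(t_0)$ and $\zeta t_0$ have mean zero. ∎

We also need the ordinary symmetrization bound, in a form that allows a random norm.

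**Lemma A.2.** *Let $Z_i=(X_i,Y_i)$, $i\le p$, be independent, and let $(Z_i')$ be an independent copy. Let $\ell(z,t)$ be 1-Lipschitz in $t$, with $\ell(\cdot,0)$ bounded. Any random element $h$ of the Hilbert space with kernel $k$ satisfies*
$$\mathbb E\sum_i\big[\ell(Z_i',h(X_i'))-\ell(Z_i,h(X_i))\big]\le2\Big(\mathbb E\|h\|^2\,\sum_i\mathbb Ek(X_i,X_i)\Big)^{1/2}.$$

*Proof.* For $\lambda>0$, add and subtract $\lambda\|h\|^2$, and pass to the supremum over the space. Exchanging $Z_i$ and $Z_i'$ at random bounds the left side by
$$\lambda\mathbb E\|h\|^2+2\,\mathbb E\sup_w\Big[\sum_is_i\ell(Z_i,w(X_i))-\tfrac\lambda2\|w\|^2\Big].$$
By (3), the second term is at most
$$\lambda^{-1}\mathbb E\Big\|\sum_is_ik(X_i,\cdot)\Big\|^2=\lambda^{-1}\sum_i\mathbb Ek(X_i,X_i).$$
Now optimize $\lambda$. The suprema can be restricted to rational combinations of the sampled kernel functions, so separability is not needed. ∎

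### A.2 Proof of Theorem 3.1

By Fatou's lemma, the suprema are unchanged on passing to the countable subclass. By monotone convergence, we may then assume that $\mathcal F$ is finite.

Extend $Z_i=(X_i,Y_i,\xi_i)$ to an infinite iid sequence, and let $N\sim\mathrm{Poisson}(n)$ be independent of it. Put $t_f(x,y,\xi)=\xi(y-f(x))$, so that $\ell_f=(t_f)_+$. We claim that
$$\mathbb E\max_f\Big[n\mathbb E\ell_f-\sum_{i\le N}\ell_f(Z_i)\Big]\le\mathbb E\max_f\Big[n\mathbb Et_f-\sum_{i\le N}t_f(Z_i)\Big].\tag{5}$$

Suppose first that all $t_f$ are constant on the cells $Q_j$ of a finite partition. Then (5) is Lemma A.1 with $\phi(t)=t_+$ and the independent variables
$$\zeta_j=n\,\mathbb P(Z_1\in Q_j)-\#\{i\le N:Z_i\in Q_j\}.$$
In general, approximate each $t_f$ in $L^1$ by a simple function $\tilde t_f$. Each side of (5) changes by at most $2n\sum_f\mathbb E|t_f-\tilde t_f|$, which proves the claim.

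*The right side of (5).* Let $W_j=\mathbb E\max_f\sum_{i\le j}\xi_if(X_i)$. We have $\mathbb E[\xi f(X)]=0$, and the terms involving $\xi Y$ do not depend on $f$ and cancel in expectation. So the right side equals $\mathbb EW_N$.

By Jensen's inequality, $W_j$ is nonnegative and nondecreasing. Averaging over subsets of size $n$ gives $W_j/j\le W_n/n$ for $j\ge n$. Moreover,
$$\mathbb E(N-n)_+=\tfrac12\mathbb E|N-n|\le\tfrac12\sqrt n=\gamma n.$$
Therefore $\mathbb EW_N\le(1+\gamma)W_n$.

*The left side of (5).* Since $\ell_f\ge0$,
$$\sum_{i\le N}\ell_f(Z_i)\le\sum_{i\le n}\ell_f(Z_i)+\sum_{n<i\le N}\ell_f(Z_i).$$
Given $Z_1,\dots,Z_n$, the last sum has mean at most $\gamma n\,\mathbb E\ell_f$. By conditional Jensen, the left side of (5) is at least
$$\mathbb E\max_f\Big[(1-\gamma)n\,\mathbb E\ell_f-\sum_{i\le n}\ell_f(Z_i)\Big].$$
Dividing by $n$ finishes the proof. ∎

### A.3 Proofs of Theorems 3.2 and 3.3

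*Proof of Theorem 3.2.* Given $X$, each of the events $Y>f^*(X)$ and $Y<f^*(X)$ has probability at most $1/2$. Set $\xi=1$ on the first and $\xi=-1$ on the second. On $\{Y=f^*(X)\}$, randomize so that $\mathbb P(\xi=1\mid X)=1/2$.

Then $\xi$ is a uniform sign independent of $X$, so $C_n(\mathcal F;\xi)=\mathrm{Rad}_n(\mathcal F)\le1/2$. For every $f\in\mathcal F$,
$$\mathbb E\,\xi(Y-f(X))=\mathbb E\,\xi(Y-f^*(X))=R^*.$$
The identity $2t_+=|t|+t$ now gives $2\mathbb E\ell_f=R(f)+R^*$.

We have $\ell_f\le1-f(X)$ when $\xi=1$ and $\ell_f\le f(X)$ when $\xi=-1$, so $\mathbb E\ell_f\le1/2$. Also $\ell_f\le|Y-f(X)|$. Theorem 3.1 therefore yields
$$\mathbb E\sup_f\big[R(f)+R^*-2\widehat R(f)\big]\le2\,\mathrm{Rad}_n(\mathcal F)+2\gamma .$$
Changing one example changes the supremum by at most $2/n$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2\ln(1/\delta)/n}$ with probability at most $\delta$. ∎

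*Proof of Theorem 3.3.* Take $\xi=\varepsilon/\sigma$, so that $C_n(\mathcal F;\xi)=G_n(\mathcal F)$. Since $t_+=t+(-t)_+$,
$$\mathbb E\ell_f=\sigma+\mathbb E\big(\xi\,(f(X)-\eta(X)-\sigma\xi)\big)_+=\sigma+\sigma\,\mathbb E\psi\Big(\frac{f(X)-\eta(X)}\sigma\Big).$$
By Cauchy–Schwarz, the training average of $\ell_{\hat f}$ has mean at most $(\mathbb E\widehat R_{\rm sq}(\hat f))^{1/2}$. Apply Theorem 3.1 and use $(1+\gamma)/(1-\gamma)\le1+4\gamma$. ∎

### A.4 Proof of Theorem 3.4

In (a), put $f^\circ=f^*$ and $\Lambda(t)=|t|$. In (b), put $f^\circ=\eta$ and $\Lambda(t)=t^2/(2\sigma)$. Let $e=Y-f^\circ(X)$ and $c=f_0-f^\circ$. In both cases, the multiplier of Section A.3 is a subgradient of $\Lambda$ at $e$. We must construct classes with $\limsup_n C_n(\mathcal F_n;\xi)\le\mathbb E\ell_{f_0}$.

*A penalty minimized at $f_0$.* For $a\in\mathbb R$, let $\rho_a$ be the convex function with $\rho_a(a)=0$ whose derivative is $\min(\Lambda',0)$ to the left of $a$ and $\max(\Lambda',0)$ to the right. Then $0\le\rho_a\le\Lambda$. We claim that whenever $\xi\in\partial\Lambda(e)$,
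$$\xi t\le\rho_a(t)-\rho_a(e)+\max(\xi e,\xi a)\qquad\text{for all }t.\tag{6}$$

If $\xi(e-a)\ge0$, then $\xi\in\partial\rho_a(e)$, which gives (6). Otherwise, suppose $e>a$ and $\xi<0$; the other case is symmetric. Then $\Lambda'\le\xi<0$ to the left of $e$. Hence $\rho_a(e)=0$ and $\xi\in\partial\rho_a(a)$, which again gives (6).

*The classes.* Partition $\mathcal X$ into finitely many cells of mass at most $n^{-3}$ on which $c$ is constant. In (a), require also that $f^*$ is constant on each cell. Let $b=\mathbb E\rho_{c(X)}(e)$. By the law of large numbers, there are $b_n\to b$ such that $\sum_i\rho_{c(X_i)}(e_i)\le nb_n$ with probability tending to one.

Let $\mathcal F_n$ consist of the functions $f^\circ+h$ such that $h$ is constant on cells and
$$\sum_{\text{cells }Q}\rho_{c(Q)}(h(Q))\le nb_n .$$
In (a), keep only the binary functions.

*The interpolant.* Let $J$ be the number of pairs of training inputs that share a cell, so $\mathbb EJ\le1/n$. When $J=0$, set $h=e_i$ on the cell of $X_i$ and $h=c$ on all other cells. Then $f^\circ+h$ interpolates, and it lies in $\mathcal F_n$ with probability tending to one. Its $L^1$ distance from $f_0$ is at most $n^{-3}\sum_i|e_i-c(X_i)|$, which tends to zero in probability.

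*The capacity.* No cell contains more than $1+J$ inputs. By (6), every $f^\circ+h\in\mathcal F_n$ satisfies
$$\sum_i\xi_ih(X_i)\le(1+J)nb_n-\sum_i\rho_{c(X_i)}(e_i)+\sum_i\max\big(\xi_ie_i,\ \xi_ic(X_i)\big).$$
Take expectations, using $\mathbb E[\xi\mid X]=0$. This gives
$$C_n(\mathcal F_n;\xi)\le(1+1/n)b_n-b+\mathbb E\big(\xi(e-c(X))\big)_+ ,$$
and the right side tends to $\mathbb E\ell_{f_0}$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Rescale the kernel so that $\kappa=1$. We may assume $\mathbb E\|\hat f\|^2<\infty$. Put $N=n-m$ and $D=N\Delta=\mathbb E\|\hat f\|^2-N\sigma^2$.

Let $\Pi_j$ be the orthogonal projection onto the span of $k(X_1,\cdot),\dots,k(X_j,\cdot)$. Let $k_j(x,\cdot)=(I-\Pi_j)k(x,\cdot)$ be the kernel of the orthogonal complement, so that $V_j(x)=k_j(x,x)$. The function $f_j=\Pi_j\hat f$ is the minimum-norm interpolant of the first $j$ examples, and it depends only on them. Put $b_j=\eta-f_j$.

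*Step 1: growth of the norm.* Gram–Schmidt orthogonalization gives
$$\|f_{j+1}\|^2-\|f_j\|^2=\frac{(Y_{j+1}-f_j(X_{j+1}))^2}{V_j(X_{j+1})},\qquad V_j(x)-V_{j+1}(x)=\frac{k_j(x,X_{j+1})^2}{V_j(X_{j+1})},$$
with $0/0=0$. The first identity is the basis of the mistake bound in [16].

Since $\hat f$ interpolates, the first numerator vanishes almost surely when its denominator does. Taking conditional second moments shows that $\varepsilon=b_j(X)=0$ almost surely on $\{V_j(X)=0\}$, for every $j<n$.

For $m\le j<n$, with $X'$ a further independent input, define
$$r_j=\mathbb E\frac{b_j(X)^2+\varepsilon^2(1-V_j(X))^2}{V_j(X)},\qquad q_j=\sigma^2-\mathbb E[\varepsilon^2V_j(X)],\qquad a_j=\mathbb E\frac{\varepsilon^2k_j(X,X')^2}{V_j(X')}.$$
Using $1/V=(1-V)^2/V+1+(1-V)$, the first identity gives
$$\mathbb E\|f_{j+1}\|^2-\mathbb E\|f_j\|^2=\sigma^2+r_j+q_j .\tag{7}$$
By hypothesis $q_m\ge0$, and the second identity gives $q_j=q_m+\sum_{l=m}^{j-1}a_l$. Summing (7), we obtain
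$$\sum_{j=m}^{n-1}\big[r_j+(n-1-j)a_j\big]\le D.$$
In particular, $\Delta\ge0$. Choose the smallest of the first $\lceil N/2\rceil$ summands. This gives a deterministic index $j$ such that, with $p=n-j$,
$$p\ge\max(2,N/2),\qquad r_j+(p-1)a_j\le2\Delta .\tag{8}$$

*Step 2: removing the part that stores the noise.* Define
$$u=\sum_{i=j+1}^n\varepsilon_ik_j(X_i,\cdot),\qquad v=\hat f-f_j-u.$$
Both functions lie in the range of $I-\Pi_j$. By (7), $\mathbb E\|f_j\|^2\ge(j-m)\sigma^2$, so $\mathbb E\|\hat f-f_j\|^2\le p\sigma^2+D$. Moreover,
$$\mathbb E\langle\hat f-f_j,u\rangle=\mathbb E\sum_{i>j}\varepsilon_i\big(\varepsilon_i+b_j(X_i)\big)=p\sigma^2,\qquad \mathbb E\|u\|^2=p\,\mathbb E[\varepsilon^2V_j(X)]\le p\sigma^2 .$$
Here $\varepsilon_ib_j(X_i)$ is integrable by Cauchy–Schwarz, because $r_j<\infty$. Expanding the square gives
$$\mathbb E\|v\|^2\le D.\tag{9}$$

*Step 3: values at training and test points.* For $i>j$,
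$$v(X_i)=b_j(X_i)+\varepsilon_i(1-V_j(X_i))-\sum_{l>j,\ l\ne i}\varepsilon_lk_j(X_l,X_i).$$
Given all inputs and the first $j$ labels, the remaining noise variables are independent and centered. The same applies to $(f_j+u-\eta)(X)=-b_j(X)+\sum_{l>j}\varepsilon_lk_j(X_l,X)$. Hence, by (8),
$$\mathbb E\frac{v(X_i)^2}{V_j(X_i)}=r_j+(p-1)a_j\le2\Delta,\qquad \mathbb E\frac{(f_j+u-\eta)(X)^2}{V_j(X)}\le r_j+pa_j\le4\Delta .\tag{10}$$
Since $\mathbb EV_j(X)\le1$, Cauchy–Schwarz gives $\mathbb E|v(X_i)|\le\sqrt{2\Delta}$ and $\mathbb E\|f_j+u-\eta\|_1\le2\sqrt\Delta$.

*Step 4: the remainder.* Condition on the first $j$ examples. Apply Lemma A.2 to the last $p$ examples, with kernel $k_j$, function $v$ and loss $\ell(z,t)=|t|$. Averaging, and using Cauchy–Schwarz and (9),
$$\mathbb E\|v\|_1\le\sqrt{2\Delta}+2\sqrt{D/p}\le3\sqrt{2\Delta}.$$
Thus $\mathbb E\|\hat f-\eta\|_1\le(2+3\sqrt2)\sqrt\Delta\le7\sqrt\Delta$. ∎

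*Proof of Corollary 4.2.* We use the following covariance bound [19]. For $p\ge2$ iid vectors of norm at most one in a separable Hilbert space, let $\Sigma$ and $\widehat\Sigma$ be the true and empirical second moment operators. For an absolute constant $C$, with probability at least $1-\delta$,
$$\Sigma\preceq2\widehat\Sigma+Cp^{-1}\ln(p/\delta)\,I.$$

Keep the notation of the previous proof. Apply this bound to $k(X_i,\cdot)$, $i>j$, with $\delta=1/n$. Outside an event of probability $1/n$,
$$\|v\|_2^2\le\frac2p\sum_{i>j}v(X_i)^2+\frac{4C\ln n}n\|v\|^2 .$$
Now $V_j\le1$, so the upper bounds in (10) hold without the denominators. On the good event, combine them with (9) and
$$\|\bar f-\eta\|_2^2\le2\|f_j+u-\eta\|_2^2+2\|v\|_2^2.$$
On the exceptional event, use $\|\bar f-\eta\|_2^2\le1$. ∎

### A.6 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Assume $\mathbb E\|\hat f\|^2<\infty$. Call $f$ a *$j$-separator* if $Y_if(X_i)\ge1$ for all $i\le j$, and put $u_j=\sum_{i\le j}\varepsilon_ik(X_i,\cdot)$. Since $\varepsilon_i=Y_i|\varepsilon_i|$, a $j$-separator satisfies
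$$\langle f,u_j\rangle=\sum_{i\le j}\varepsilon_iY_i+\sum_{i\le j}|\varepsilon_i|\,|f(X_i)-Y_i|.$$
We have $\mathbb E\varepsilon Y=\sigma^2$ and $\mathbb E\|u_j\|^2\le j\sigma^2$. So any random $j$-separator satisfies
$$\mathbb E\|f-u_j\|^2+2\,\mathbb E\sum_{i\le j}|\varepsilon_i|\,|f(X_i)-Y_i|\le\mathbb E\|f\|^2-j\sigma^2 .\tag{11}$$
This proves $\Delta\ge0$.

Below we use only that $\mathbb E\|\hat f\|^2\le n\sigma^2+D$, where $D=n\Delta$. We may therefore assume $\Delta>0$ and obtain the case $\Delta=0$ as a limit. Since $|\bar f-\eta|\le2$, we may also assume $\Delta\le1/16$ and $n\ge4$. Put
$$\tau=\sqrt\Delta,\qquad A=\{x:1-\eta(x)^2\le\tau\}.$$

*Step 1: an accurate separator close to $\hat f$.* Let $f_j$ be the $j$-separator of least norm, and let $\bar f_j$ be its clipped version. The $j$-separators form a closed convex set, so each of them satisfies $\|f-f_j\|^2\le\|f\|^2-\|f_j\|^2$. In particular,
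$$\|f_{j+1}\|^2-\|f_j\|^2\ge\big(1-Y_{j+1}f_j(X_{j+1})\big)_+^2\ge\big(Y_{j+1}-\bar f_j(X_{j+1})\big)^2 .$$
The last expression has mean $\sigma^2+\mathbb E\|\bar f_j-\eta\|_2^2$. Summing gives
$$\sum_{j<n}\mathbb E\|\bar f_j-\eta\|_2^2\le D,\qquad j\sigma^2\le\mathbb E\|f_j\|^2\le j\sigma^2+D .$$

Let $p=\lfloor n\sqrt\Delta\rfloor+1\le n/2$. Choose $j$ with $n-p\le j<n$ and $\mathbb E\|\bar f_j-\eta\|_2^2\le D/p\le\sqrt\Delta$. The difference $v=\hat f-f_j$ satisfies $\mathbb E\|v\|^2\le p+D$.

*Step 2: the noisy region.* Applying (11) to $\hat f$ and to $f_j$ gives $\mathbb E\sum_{i\le j}|\varepsilon_i||v(X_i)|\le D$. Outside $A$, we have $|\varepsilon|\ge1-|\eta(X)|\ge\tau/2$. Lemma A.2 with $\ell(z,t)=\mathbf 1\{x\notin A\}|t|$ therefore yields
$$\mathbb E\big[\mathbf 1\{X\notin A\}|v(X)|\big]\le\frac{2D}{\tau j}+2\sqrt{\frac{p+D}j}\le6\Delta^{1/4}+\frac3{\sqrt n}.$$
Since $|\bar f-\eta|\le|\bar f_j-\eta|+|v|$, the complement of $A$ contributes at most $7\Delta^{1/4}+3/\sqrt n$ to the error.

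*Step 3: the nearly noiseless region.* Assume $\mu(A)>0$. Write $u_n=u_{\rm in}+u_{\rm out}$, according to whether $X_i\in A$. Then $\mathbb E\|u_{\rm in}\|^2\le n\tau$. By (11), the function $h=\hat f-u_{\rm out}$ satisfies $(\mathbb E\|h\|^2)^{1/2}\le\sqrt D+\sqrt{n\tau}$.

Condition on which examples fall in $A$, and on the values of all the others. The $N_A$ examples in $A$ are then iid from the conditional law given $X\in A$. Apply Lemma A.2 to them, with
$$\ell((x,y),t)=\big|y-\operatorname{clip}(u_{\rm out}(x)+t)\big|.$$
For the function $h$, this loss vanishes on the training examples. Let $\rho\in[0,2]$ be the test mean of $|Y-\bar f(X)|$ given $X\in A$. We obtain
$$\mathbb E[N_A\rho]\le2n\big(\sqrt\Delta+\sqrt\tau\big).$$
Also $\mathbb E|N_A-n\mu(A)|\le\sqrt n/2$. By Jensen's inequality,
$$\mathbb E\big[\mathbf 1\{X\in A\}|\bar f(X)-\eta(X)|\big]\le\mu(A)\,\mathbb E\rho\le3\Delta^{1/4}+\frac1{\sqrt n}.$$

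Adding the two regions proves the first bound. The excess classification risk is the integral of $|\eta|$ over the set where $\operatorname{sign}\hat f$ differs from the Bayes classifier. On that set, $|\eta|\le|\bar f-\eta|$. ∎

*Proof of Corollary 4.5.* Attach to each input an independent tag $U$, uniform on $[0,1]$. For $0<\theta<1$, use the kernel
$$(\theta/\kappa)\,k(x,x')+(1-\theta)\mathbf 1\{u=u'\}.$$
It satisfies the hypotheses with $\kappa=1$. Put $e_i=Y_i-\hat f(X_i)$ in the first case, and $e_i=Y_i(1-Y_i\hat f(X_i))_+$ in the second.

Almost surely, the function $\hat f(x)+\sum_ie_i\mathbf 1\{u=U_i\}$ interpolates, or separates, the training data, and it agrees with $\hat f$ at the test point. Its squared norm is at most $\kappa\|\hat f\|^2/\theta+n\widehat L/(1-\theta)$. Apply the corresponding theorem and optimize $\theta$. ∎

### A.7 Proof of Theorem 5.1

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix.

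*Step 1: the cost of interpolation.* Rescale two networks so that the layers of each have equal norms, and place them side by side. This shows that
$$\|f+f'\|_{\rm net}^{2/L}\le\|f\|_{\rm net}^{2/L}+\|f'\|_{\rm net}^{2/L}.\tag{12}$$
A single unit $\pm\langle w,x\rangle_+$ has norm at most $\|w\|$.

When $\lambda_{\min}>0$, there is a vector $w$ with $\langle w,X_i\rangle=\varepsilon_i$ for all $i$ and $\|w\|^2\le\sum_i\varepsilon_i^2/\lambda_{\min}$. Let $w_0$ be the first basis vector multiplied by $\max_i|\varepsilon_i|/\beta_n$. By condition 2, $\|w_0\|=o_P(\sqrt n)$. The network
$$\eta(x)+\langle w+w_0,x\rangle_+-\langle w_0,x\rangle_+$$
interpolates, and by (12) its norm is at most $\sigma\sqrt n\,(1+o_P(1))$.

Hence there are numbers $B_n\sim\sigma\sqrt n$ such that, with probability tending to one, $\hat f$ is an interpolant in $\mathcal F_n=\{f:\|f\|_{\rm net}\le B_n\}$.

*Step 2: the capacity.* We use the peeling argument of [10], keeping track of the leading constant. Fix the inputs, and let $g_i$ be independent standard normal variables. Let $S_l$ be the supremum of $\sum_ig_if(X_i)$ over scalar networks of depth $l$ whose layers have Frobenius norm at most one.

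For $l\ge2$, such a network can be written as $\sum_a c_a(f_a)_+$, where each $f_a$ is such a network of depth $l-1$. Cauchy–Schwarz applied to the last two layers gives $\sum_a|c_a|\le1$. So $S_l$ is at most the larger of the two identically distributed variables $\sup_f\pm\sum_ig_if(X_i)_+$, with $f$ of depth $l-1$.

Apply (4) conditionally on $(|g_i|)$, with $\Phi(t)=(t-\sqrt n)_+$. This gives $\mathbb E\Phi(S_l)\le2\,\mathbb E\Phi(S_{l-1})$. The variable $S_1=\|\sum_ig_iX_i\|$ has mean at most $\sqrt n$, and by the Gaussian Poincaré inequality its variance is at most $\lambda_{\max}$. Therefore
$$\mathbb E[S_L\mid X_1,\dots,X_n]\le\sqrt n+2^{L-1}\sqrt{\lambda_{\max}} .$$
The Gram matrix has trace at most $n$, so $\lambda_{\max}\le n-(n-1)\lambda_{\min}$. By condition 1 and bounded convergence, $\mathbb E\sqrt{\lambda_{\max}}=o(\sqrt n)$. Thus $G_n(\mathcal F_n)\le\sigma+o(1)$.

*Step 3: conclusion.* Let $\tilde f=\hat f$ on the event of Step 1, and $\tilde f=\eta$ otherwise. For large $n$, this estimator takes values in $\mathcal F_n$, and $\mathbb E\widehat R_{\rm sq}(\tilde f)\to0$ by Cauchy–Schwarz. Theorem 3.3 and Jensen's inequality give $\mathbb E\|\tilde f-\eta\|_1\to0$. Since $\tilde f=\hat f$ with probability tending to one, the theorem follows. ∎
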